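\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\def\ER{Erd\H{o}s-R\'enyi\ }

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{question}[thm]{Question}
\numberwithin{equation}{section}

\title{Planted-versus-Planted Lower Bounds via Mutual Low-Degree Contiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-degree advantage of a planted law $\Pb$ over a product law $\Qb$ is an explicit sum of squares. Mutual algorithmic contiguity and planted-versus-planted testing call for bounds in the reverse direction, with second moments taken under $\Pb$, and such bounds have been proved one model at a time. We show that in two large classes of models they follow from the forward bound, with no loss in the threshold: (1) Gaussian additive models with an arbitrary prior; (2) random graphs whose edges are independent given arbitrary latent variables, with edge probabilities within a small constant relative error of the null. If the degree-$m$ forward advantage at a slightly stronger signal is $K$, then in dimension $N$ the reverse advantage is at most $(2K)^{O(1)}$ up to degree of order $m^{2/5}/\log(2KN)$. The same bound holds between any two such planted models. In the Gaussian case with $K=O(1)$ we also determine the advantage up to $o(1)$.

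Some structure is necessary. For correlated \ER graphs the reverse advantage diverges as soon as the correlation reaches $1/2$, strictly below Otter's threshold. Our proof shows that the truncated likelihood ratio is log-convex up to a stretched-exponentially small error, and then bounds its lower tail by optimal transport. All results are unconditional.
\end{abstract}

\tableofcontents

\section{Introduction}

Many high-dimensional testing problems appear to be hard for efficient algorithms in regimes where they are statistically solvable. A standard source of evidence for such hardness is the low-degree framework \cite{HS17,Hop18,KWB22}. Let $\mathcal P_D$ be the space of real polynomials of degree at most $D$ on $\Rb^N$. For two laws $\Pb',\Pb$ with finite moments, the \emph{low-degree advantage} is
\[
\Adv_{\le D}(\Pb'\|\Pb)=\sup_{f\in\mathcal P_D}\frac{\Eb_{\Pb'}[f]}{\sqrt{\Eb_{\Pb}[f^2]}}\,.
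\]
We study this quantity in the following two families.

\begin{defn}[Gaussian additive model]\label{def-gauss}
Let $X$ be any random vector in $\Rb^N$ with finite moments of all orders, and let $Z\sim\mathcal N(0,I_N)$ be independent of $X$. We write $\Pb_t$ for the law of $tX+Z$. The planted law is $\Pb=\Pb_1$ and the null law is $\Qb=\Pb_0$.
\end{defn}

\begin{defn}[Latent graph model]\label{def-graph}
Let $0<q\le\frac12$ and let $(p_e)_{e\in[N]}$ be any random vector in $[0,1]^N$. We think of $[N]$ as the set of possible edges or hyperedges. Under $\Pb_t$ we draw $(p_e)$ and then observe independent Bernoulli variables with parameters $q+t(p_e-q)$, provided these lie in $[0,1]$. Again $\Pb=\Pb_1$ and $\Qb=\Pb_0$. The \emph{contrast} of the model is the essential supremum of $\max_e|p_e/q-1|$.
\end{defn}

The main example of a latent graph model is the stochastic block model (SBM) $\mathcal S(n,\frac\lambda n;k,\epsilon)$. It has i.i.d.\ uniform labels $\sigma_i\in[k]$, $q=\lambda/n$, and $p_{ij}=q(1+\epsilon\omega(\sigma_i,\sigma_j))$, where $\omega(a,b)=k\mathbf 1_{a=b}-1$.

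The two arguments of the advantage play very different roles. The \emph{forward} advantage $\Adv_{\le D}(\Pb\|\Qb)$ can be computed in an explicit orthonormal basis of $L^2(\Qb)$. To bound the \emph{reverse} advantage $\Adv_{\le D}(\Qb\|\Pb)$, one needs a lower bound on $\Eb_\Pb[f^2]$ for every $f\in\mathcal P_D$, and no explicit orthonormal basis is available under $\Pb$.

Both directions appear in Li's work on \emph{algorithmic contiguity} \cite{Li25}. Assuming a form of the low-degree conjecture, Li shows that a bounded forward advantage excludes efficient tests that accept with probability $\Omega(1)$ under $\Pb$ and $o(1)$ under $\Qb$. To move a hardness result from an \ER null to an SBM null, he needs this property with the two laws exchanged. He obtains it from a separate combinatorial bound on the reverse advantage of the SBM, valid below the Kesten-Stigum threshold when the average degree is large \cite[Section~4]{Li25}. This suggests a question.

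\begin{question}\label{question}
\begin{enumerate}
\item[(1)] Is low-degree contiguity automatically mutual? That is, does a bound on the forward advantage already imply a bound on the reverse advantage?
\item[(2)] If two planted laws have bounded advantage over the same null, do they have bounded advantage over each other?
\end{enumerate}
\end{question}

Our answer can be summarized as follows.

\begin{thm}[Informal]\label{thm-informal}
For every $\delta>0$ there are $C,\epsilon_0>0$ with the following properties. Let $K=\Adv_{\le m}(\Pb_{1+\delta}\|\Qb)$ and suppose that $m\ge C(D\log(2KN))^{5/2}$.
\begin{enumerate}
\item[(1)] For any two Gaussian additive models $\Pb,\Pb'$,
\begin{equation}\label{eq-informal}
\Adv_{\le D}(\Qb\|\Pb)\le(2K)^C\,,\qquad
\Adv_{\le D}(\Pb'\|\Pb)\le(2K)^C\,\Adv_{\le D}(\Pb'_{1+\delta}\|\Qb)\,.
\end{equation}
When both degree-$m$ forward advantages are bounded and $D\to\infty$, the value of $\Adv_{\le D}(\Pb'\|\Pb)$ is given up to $o(1)$ by a formula in the two truncated likelihood ratios.
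\item[(2)] The bounds \eqref{eq-informal} also hold for latent graph models, whenever $\Pb$ has contrast at most $\epsilon_0$.
\item[(3)] The contrast assumption cannot be dropped. In particular, for sparse correlated \ER graphs with correlation $\frac12\le\rho<\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant, the (conditioned) forward advantage is bounded while the reverse advantage diverges.
\end{enumerate}
\end{thm}

\begin{remark}
No independence, symmetry or low-rank structure is assumed for the latent variables. Since $\delta$ is arbitrary, a sharp forward threshold transfers to the reverse and planted-versus-planted problems with the same constant. For the SBM below the Kesten-Stigum threshold, large average degree forces small contrast. Thus Item~(2) contains the reverse bound of \cite{Li25}. Corollary~\ref{cor-sbm} extends that bound from $D=n^{o(1)}$ to $D=n^{2/5-o(1)}$, with a lower bound on the average degree that does not depend on $k$.
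\end{remark}

\begin{remark}
Combined with \cite[Theorem~2.4]{Li25}, and under the conjecture assumed there, our theorem gives mutual algorithmic contiguity for all the models in Items~(1) and~(2) with $K=O(1)$. General forms of the low-degree conjecture are false \cite{BHJK25,Mao26}, and we do not use any form of it. We do not claim that the exponent $5/2$ is optimal.
\end{remark}

\subsection{Key challenges and innovations}

Consider a Gaussian additive model with $K=O(1)$. Let $\ell$ be the degree-$m$ truncation of the likelihood ratio $L=\mathrm d\Pb/\mathrm d\Qb$. If $2D\le m$, then $\Eb_\Pb[f^2]=\Eb_\Qb[\ell f^2]$ for all $f\in\mathcal P_D$. If $\ell$ were positive with $\Eb_\Qb[1/\ell]=O(1)$, the reverse bound would follow from the Cauchy-Schwarz inequality. We cannot use $L$ itself for this purpose, because in the interesting regimes $\Pb$ and $\Qb$ are asymptotically singular.

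There are two obstacles. The polynomial $\ell$ may take negative values. Moreover, $f^2$ can concentrate on events of probability exponentially small in $D$, so we must control $\ell$ far into its lower tail. Positivity and a little noise are not enough for this, as Item~(3) indicates. We proceed in three steps.
\begin{enumerate}
\item[(1)] The function $L$ is log-convex. Equivalently, the block matrix formed from $L$, $\nabla L$ and $\nabla^2L$ is positive semidefinite. This matrix is \emph{linear} in $L$, and we show that its positivity survives truncation, up to an error $e^{-cm^{2/5}}$ in $L^2(\Qb)$.
\item[(2)] An error bound in $L^2(\Qb)$ says nothing about a particular line segment. We therefore join the set where $\ell$ is small to a set where $\ell$ is well behaved by an optimal coupling. Its intermediate points have controlled densities, so the error is negligible on average over its segments. This yields all negative moments of $\ell$, after a tiny cutoff.
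\item[(3)] For a latent graph model we build a Gaussian model in which multilinear polynomials have smaller second moments, and whose forward advantage is controlled by that of the graph. Its likelihood ratio is log-convex only after a small quadratic correction, which we allow for in the first two steps.
\end{enumerate}

\subsection{Comparison to related work}

Low-degree bounds with a planted reference law go back to work on estimation \cite{SW22} and on planted-versus-planted testing \cite{RSWY23,KVWX23}. Sohn and Wein \cite{SW25} obtained sharp thresholds by constructing dual certificates, which is also the route taken in \cite{Li25}. Sharp planted-versus-planted thresholds for particular models were proved in \cite{SGSW26}, and almost orthonormal bases for certain planted graph models were constructed in \cite{CGGV25}. These arguments use the combinatorial structure of the prior. They can also treat regimes in which the forward advantage is too large for our theorem to be useful. Nagda and Wein \cite{NW26} prove a comparison in the opposite direction to ours for the spiked Wigner model, namely an upper bound on $\Eb_\Pb[f^2]$. Other consequences of a forward bound appear in \cite{HKK+26} and, conditionally, in \cite{Li26}. We know of no earlier general implication from the forward to the reverse advantage.

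Several ingredients of the proof are borrowed.
\begin{itemize}
\item Step~(1) uses the fact that a noisy positive semidefinite function is close to a positive semidefinite polynomial. On the Boolean cube, such a statement is \cite[Theorem~3.4]{ELB26}, where it is used for extension complexity; see \cite{LRS15,KMR17} for earlier approximation theorems in this spirit. We prove the Gaussian version that we need (Lemma~\ref{lem-approx}), and claim no novelty for the principle. The use of complex noise in its proof follows the heat-smoothing literature \cite{MN14,EI20}.
\item For an exactly log-convex partition function, bounding the lower tail by tangent planes at well-behaved points is an idea of Talagrand \cite{Tal03}; see also \cite{CH02,PV18}. Step~(2) makes this argument tolerate an $L^2$ error.
\item Replacing conditional Bernoulli variances by their minimum, as in Step~(3), comes from \cite{SW22,RSWY23}.
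\end{itemize}

\subsection{Notation}

The null $\Qb$ is standard Gaussian or product Bernoulli. Its orthonormal polynomial basis $(h_{\mathbf a})$ consists of normalized Hermite polynomials or of products of standardized coordinates, and $|\mathbf a|$ is the degree of $h_{\mathbf a}$. Norms $\|\cdot\|_p$ and inner products of functions refer to $\Qb$. Degrees $D\ge1$ and $m$ are integers.
\begin{itemize}
\item \emph{Noise.} Set $T_zh_{\mathbf a}=z^{|\mathbf a|}h_{\mathbf a}$. This defines $T_z$ on polynomials for all $z\in\mathbb C$. In the Gaussian case, $T_\rho f(y)=\Eb f(\rho y+\sqrt{1-\rho^2}Z)$ for $0\le\rho\le1$.
\item \emph{Weighted advantage.} For a signed measure $\mu$ with finite moments, put
\[
\|\mu\|_{\theta,m}^2=\sum_{|\mathbf a|\le m}\theta^{2|\mathbf a|}\Big(\int h_{\mathbf a}\,\mathrm d\mu\Big)^2 .
\]
In Definitions~\ref{def-gauss} and~\ref{def-graph} we have $\|\Pb\|_{\theta,m}=\Adv_{\le m}(\Pb_\theta\|\Qb)\ge1$.
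\item \emph{Truncated likelihood ratio.} The truncated likelihood ratio of $\Pb$ is $\ell=\sum_{|\mathbf a|\le m}\Eb_\Pb[h_{\mathbf a}]h_{\mathbf a}$. Thus $\Eb_\Pb[f]=\langle\ell,f\rangle$ for $f\in\mathcal P_m$, and $\|T_\theta\ell\|_2=\|\Pb\|_{\theta,m}$.
\item \emph{Matrices.} Operators act entrywise on matrix-valued functions. For these we write $\|G\|_p^p=\Eb_\Qb\tr\big((G^*G)^{p/2}\big)$ and $\langle F,G\rangle=\Eb_\Qb\tr(F^*G)$. The Frobenius norm of a matrix is $\|\cdot\|_{\rm F}$. The relation $G\succeq0$ and the negative part $G_-\succeq0$ are understood pointwise.
\end{itemize}

\subsection{Organization of this paper}

Section~\ref{sec-core} proves the main norm inequality. Section~\ref{sec-gauss} deduces Item~(1) of Theorem~\ref{thm-informal}, and Section~\ref{sec-graph} proves Items~(2) and~(3). Appendix~\ref{sec-prelim} lists the standard facts that we use. Two auxiliary lemmas are proved in Appendix~\ref{sec-supp}.

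\section{Low-degree framework and mutual contiguity}\label{sec-core}

In this section $\Qb=\mathcal N(0,I_N)$. With the application to graphs in mind, we allow the noise under $\Pb$ to have variance smaller than one.

\begin{thm}\label{thm-core}
Let $\theta>1$, $0\le s<\frac12$ and $1\le p<2(1-s)$. There are constants $C_0,C$, depending only on $\theta,s,p$, such that the following holds. Let $\Pb$ be the law of $X+\sqrt{1-s}\,Z$, where $X$ has finite moments of all orders and is independent of $Z\sim\Qb$. Suppose that
\begin{equation}\label{eq-hyp}
\|\Pb\|_{\theta,m}\le K\quad\text{and}\quad m\ge C_0\big(D\log(2KN)\big)^{5/2}.
\end{equation}
Then every $f\in\mathcal P_D$ satisfies $\|f\|_p\le(2K)^C\sqrt{\Eb_\Pb[f^2]}$.
\end{thm}

Decreasing $\theta$ weakens the hypothesis, so we assume in this section that $\theta^2\le2$. In particular $\theta^2s<1$. Let $\ell$ be the truncated likelihood ratio of $\Pb$, and put
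\begin{equation}\label{eq-params}
\kappa=\frac s{1-s}\,,\qquad\Gamma=100KN\,,\qquad\tau_0=\Gamma^{-2D}\,,\qquad\bar\ell=\max\{\ell,\tau_0\}\,.
\end{equation}
We will deduce the theorem from the following proposition.

\begin{proposition}\label{prop-weight}
Let $r>0$ satisfy $r\kappa<1$. There are $C_0,C$, depending only on $\theta,s,r$, such that \eqref{eq-hyp} implies:
\begin{enumerate}
\item[(1)] $\Eb_\Qb[\bar\ell f^2]\le(1+C\Gamma^{-D})\,\Eb_\Pb[f^2]$ for all $f\in\mathcal P_D$;
\item[(2)] $\Eb_\Qb[\bar\ell^{-r}]\le(2K)^C$.
\end{enumerate}
\end{proposition}

In the rest of the section we assume \eqref{eq-hyp}. The positive constants $c,C$ depend only on $\theta,s,r$ and may change from line to line. The constant $C_0$ is chosen last, and is large enough that $m\ge2D$.

\subsection{Approximate log-convexity}

We start from the approximation result mentioned in the introduction. Its proof is in Section~\ref{sec-proof-approx}.

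\begin{lemma}\label{lem-approx}
For every $\rho_0\in(0,1)$ there are $c,C>0$, depending only on $\rho_0$, with the following property. Let $H\succeq0$ be a real symmetric matrix-valued function on $\Rb^N$ with $\|H\|_2<\infty$. For all $0\le\rho\le\rho_0$ and $m\ge0$ there is a matrix-valued polynomial $F\succeq0$ of degree at most $m$ such that
\[
\|T_\rho H-F\|_2\le Ce^{-cm^{2/5}}\|H\|_2\,.
\]
\end{lemma}

Define commuting operators $\mathsf d_0=\mathrm{Id}$ and $\mathsf d_i=\partial_i+\kappa y_i$ for $1\le i\le N$, and let $M=(\mathsf d_i\mathsf d_j\ell)_{0\le i,j\le N}$. With $\Phi(y)=e^{\kappa|y|^2/2}\ell(y)$, we have
\begin{equation}\label{eq-M}
M=e^{-\kappa|y|^2/2}\begin{pmatrix}\Phi&\nabla\Phi^\top\\ \nabla\Phi&\nabla^2\Phi\end{pmatrix}.
\end{equation}
For positive $\Phi$, the condition $M\succeq0$ is equivalent to convexity of $\log\Phi$. The next lemma says that it almost holds.

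\begin{lemma}\label{lem-psd}
For $1\le t\le\sqrt\theta$ we have $\|(T_tM)_-\|_2\le\eta$ and $\|(T_t\ell)_-\|_2\le\eta$, where $\eta=CKNe^{-cm^{2/5}}$.
\end{lemma}

\begin{proof}
For $0\le t\le\theta$ let $Y_t=tX+\sqrt{1-t^2s}\,Z$, so that $Y_1\sim\Pb$. For $u\in\Rb^N$,
\[
\Eb\big[e^{\langle u,Y_t\rangle-|u|^2/2}\mid X\big]=e^{\langle tu,X\rangle-s|tu|^2/2}\,.
\]
The left side generates the conditional Hermite moments of $Y_t$, and the right side depends on $(t,u)$ only through $tu$. Hence, for every polynomial $f$,
\begin{equation}\label{eq-scale}
\Eb[f(Y_\theta)\mid X]=\Eb[(T_\theta f)(Y_1)\mid X]\,.
\end{equation}

Let $w=(1,X/(1-s))\in\Rb^{N+1}$, indexed from $0$ to $N$. For $i\ge1$ the adjoint of $\mathsf d_i$ in $L^2(\Qb)$ is $\mathsf d_i^*=y_i/(1-s)-\partial_i$. Gaussian integration by parts gives
\[
\Eb[(\mathsf d_i^*f)(Y_1)\mid X]=w_i\,\Eb[f(Y_1)\mid X]\,,
\]
and this is trivially true for $i=0$. Therefore every symmetric matrix-valued polynomial $F$ of degree at most $m-2$ satisfies
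\[
\langle M,F\rangle=\sum_{i,j}\langle\ell,\mathsf d_i^*\mathsf d_j^*F_{ij}\rangle
=\sum_{i,j}\Eb_\Pb[\mathsf d_i^*\mathsf d_j^*F_{ij}]=\Eb[w^\top F(Y_1)w]\,.
\]
If in addition $F\succeq0$, we apply this identity to $T_\theta F$ and use \eqref{eq-scale} to get
\begin{equation}\label{eq-dual-positive}
\langle T_\theta M,F\rangle=\Eb[w^\top F(Y_\theta)w]\ge0\,.
\end{equation}

Next, $\mathsf d_i=(1+\kappa)\partial_i+\kappa\partial_i^*$ for $i\ge1$. The operators $\partial_i$ and $\partial_i^*$ shift the Hermite degree by one and have norm at most $\sqrt{m+2}$ on $\mathcal P_{m+1}$. So each entry of $T_\theta M$ has $L^2$ norm at most $Cm\|T_\theta\ell\|_2$, and $\|T_\theta M\|_2\le CmKN$.

Now take $H=(T_tM)_-$. Let $F$ be given by Lemma~\ref{lem-approx} with degree $m-2$, $\rho=t/\theta$ and $\rho_0=\theta^{-1/2}$. By \eqref{eq-dual-positive},
\[
\|H\|_2^2=-\langle T_\theta M,T_{t/\theta}H\rangle\le\langle T_\theta M,F-T_{t/\theta}H\rangle\le CmKNe^{-cm^{2/5}}\|H\|_2\,.
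\]
Adjusting $c$ and $C$ absorbs the factor $m$ and proves the first bound. The second follows because $T_t\ell$ is a diagonal entry of $T_tM$.
\end{proof}

Note that for any prescribed constant $C_1$, taking $C_0$ large ensures
\begin{equation}\label{eq-eta}
\eta\le\Gamma^{-C_1D}.
\end{equation}

\subsection{The lower tail of the truncated likelihood ratio}

We first find a set on which $\ell$ is not small and $\log\ell$ has a moderate gradient.

\begin{lemma}\label{lem-good}
There is $0<b\le C\sqrt{\log(2K)}$ such that the set
\[
A=\big\{y:\ \ell(y)\ge\tfrac12,\ \ |\nabla\ell(y)|\le b\,\ell(y),\ \ |y|^2\le64K^2N\big\}
\]
satisfies $\Qb(A)\ge1/(16K^2)$.
\end{lemma}

\begin{proof}
Write $\ell=T_\rho u$ with $\rho=\theta^{-1/2}$ and $u=T_{\sqrt\theta}\ell$. Then $\|u\|_2\le K$. By Lemma~\ref{lem-psd} and \eqref{eq-eta}, $\|u\|_1=1+2\|u_-\|_1\le3$. Let $a'=2+2\log K$ and let $a$ be its conjugate exponent. Interpolation gives $\|u\|_a\le\|u\|_1^{1-2/a'}\|u\|_2^{2/a'}\le3e$. For any unit vector $\nu$, H\"older's inequality yields
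\[
\langle\nu,\nabla\ell(y)\rangle=\frac{\rho}{\sqrt{1-\rho^2}}\,\Eb\big[\langle\nu,Z\rangle\,u(\rho y+\sqrt{1-\rho^2}Z)\big]\le C\sqrt{a'}\,\big(T_\rho|u|^a(y)\big)^{1/a}.
\]
Taking the supremum over $\nu$ and integrating, we get $\Eb_\Qb|\nabla\ell|\le C\sqrt{\log(2K)}$. Let $b$ be eight times this upper bound. Splitting $A^c$ according to the first condition that fails, we obtain
\[
1=\Eb_\Qb[\ell]\le\Eb_\Qb[\ell\mathbf 1_A]+\frac12+\frac{\Eb_\Qb|\nabla\ell|}{b}+K\,\Qb(|y|^2>64K^2N)^{1/2}\le K\,\Qb(A)^{1/2}+\frac34\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-tail}
If $r\kappa<1$, then $\Qb(\ell\le\tau)\le(2K)^C\tau^r$ for all $\tau\ge\tau_0$.
\end{lemma}

\begin{proof}
Let $B=\{\ell\le\tau\}$ and $\beta=\Qb(B)$. We may assume that $\beta\ge\tau^r$. Let $(V_0,V_1)$ be the coupling of $\Qb(\cdot\mid A)$ and $\Qb(\cdot\mid B)$ from Lemma~\ref{lem-transport}. Put $U=V_1-V_0$ and $V_t=V_0+tU$. For each $t\in[0,1]$, the law of $V_t$ has density at most $16K^2/\beta$ with respect to $\Qb$. Moreover,
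\begin{equation}\label{eq-W2}
(\Eb|U|^2)^{1/2}\le\sqrt{2\log(1/\beta)}+\sqrt{2\log(16K^2)}\,.
\end{equation}

Fix a realization of $(V_0,V_1)$ and define
\[
\Delta(t)=b|U|t+\tfrac12\kappa|U|^2t^2,\qquad g(t)=e^{\Delta(t)}\ell(V_t),\qquad \xi_0=b|U|-\kappa\langle V_0,U\rangle .
\]
Since $V_0\in A$, we have $g(0)\ge\frac12$ and $g'(0)=b|U|\ell(V_0)+\langle U,\nabla\ell(V_0)\rangle\ge0$. We can also write $g(t)=e^{-\kappa|V_0|^2/2}e^{\xi_0t}\Phi(V_t)$. Setting $\xi=(\xi_0,U)\in\Rb^{N+1}$ and using \eqref{eq-M}, we find that for $0\le t\le1$,
\[
g''(t)=e^{\Delta(t)}\,\xi^\top M(V_t)\,\xi\ge-e^{\Delta(1)}|\xi|^2\,\|M_-(V_t)\|_{\rm F}\,.
\]
Taylor's formula for $g(1)$, divided by $e^{\Delta(1)}$, now gives
\begin{equation}\label{eq-tangent}
\tau\ge\ell(V_1)\ge\tfrac12e^{-\Delta(1)}-|\xi|^2\int_0^1\|M_-(V_t)\|_{\rm F}\,\mathrm dt\,.
\end{equation}

We take expectations in \eqref{eq-tangent}. By \eqref{eq-W2}, the bound on $b$, and the strict inequality $\kappa<1/r$,
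\[
\Eb[\Delta(1)]\le r^{-1}\log(1/\beta)+C\log(2K)\,.
\]
By Jensen's inequality, the first term on the right of \eqref{eq-tangent} thus has expectation at least $(2K)^{-C}\beta^{1/r}$. For the second term, the definition of $A$ gives $|\xi|^2\le CK^2N|U|^2$. The density bound and Lemma~\ref{lem-psd} give
\[
\Eb|U|^4\le8\Eb|V_0|^4+8\Eb|V_1|^4\le CK^2N^2/\beta\,,\qquad\Eb\|M_-(V_t)\|_{\rm F}^2\le16K^2\eta^2/\beta\,.
\]
By Cauchy-Schwarz, the expectation of the second term is at most
\[
CK^4N^2\eta/\beta\le CK^4N^2\eta\,\tau_0^{-r}\le\tau_0\le\tau\,,
\]
where we used \eqref{eq-eta} with $C_1$ large. Hence $(2K)^{-C}\beta^{1/r}\le2\tau$, as required.
\end{proof}

To pass from $\ell$ to $\bar\ell$, a very crude comparison of norms is enough. It is proved in Section~\ref{sec-proof-crude}.

\begin{lemma}\label{lem-crude}
Every $f\in\mathcal P_D$ satisfies $\|f\|_4^2\le C\Gamma^D\,\Eb_\Pb[f^2]$.
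\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop-weight}]
We have $0\le\bar\ell-\ell\le\tau_0+\ell_-$, and $\|\ell_-\|_2\le\eta\le\tau_0$. Since $f^2\in\mathcal P_m$,
\[
\Eb_\Qb[\bar\ell f^2]\le\Eb_\Pb[f^2]+2\tau_0\|f\|_4^2\,.
\]
Item~(1) follows from Lemma~\ref{lem-crude}. For Item~(2), choose $r'>r$ with $r'\kappa<1$. Lemma~\ref{lem-tail} gives $\Qb(\bar\ell\le\tau)\le(2K)^C\tau^{r'}$ for $\tau\ge\tau_0$, and this probability is zero for $\tau<\tau_0$. Thus
\[
\Eb_\Qb[\bar\ell^{-r}]=\int_0^\infty r\tau^{-r-1}\Qb(\bar\ell\le\tau)\,\mathrm d\tau\le1+\frac{r(2K)^C}{r'-r}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-core}]
Let $r=p/(2-p)$. The assumption $p<2(1-s)$ is equivalent to $r\kappa<1$. H\"older's inequality gives $\|f\|_p^2\le\Eb_\Qb[\bar\ell f^2]\cdot\Eb_\Qb[\bar\ell^{-r}]^{1/r}$, and Proposition~\ref{prop-weight} bounds both factors.
\end{proof}

\section{Detection in Gaussian additive models}\label{sec-gauss}

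We now prove Item~(1) of Theorem~\ref{thm-informal}. Only the reference law has to be an additive model.

\begin{thm}\label{thm-gauss}
For every $\theta>1$ there are $C_0,C$ such that the following holds. Let $\Pb$ be a Gaussian additive model satisfying \eqref{eq-hyp}, and let $\Pb'$ be any law on $\Rb^N$ with finite moments.
\begin{enumerate}
\item[(1)] We have
\begin{equation}\label{eq-adv-bounds}
\Adv_{\le D}(\Pb'\|\Pb)\le(2K)^C\|\Pb'\|_{\theta,D}\,,\qquad
\Adv_{\le D}(\Pb'\|\Pb)^2\le1+(2K)^C\|\Pb'-\Pb\|_{\theta,D}^2\,.
\end{equation}
In particular $\Adv_{\le D}(\Qb\|\Pb)\le(2K)^C$.
\item[(2)] Consider a sequence of such pairs with $\theta$ and $K$ fixed and $\|\Pb'\|_{\theta,m}\le K$. Let $\ell,\ell'$ be the truncated likelihood ratios of $\Pb,\Pb'$, and define $\bar\ell$ by \eqref{eq-params}. For any $d\le D$ with $d\to\infty$,
\[
\Adv_{\le d}(\Pb'\|\Pb)^2=\Eb_\Qb\big[(\ell')^2/\bar\ell\,\big]+o(1)\,.
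\]
\end{enumerate}
\end{thm}

Item~(2) is the usual formula for $1+\chi^2(\Pb'\|\Pb)$, with both likelihood ratios truncated. It also shows that the advantage does not grow between a slowly diverging degree and degree $D$.

\begin{proof}
Apply Theorem~\ref{thm-core} with $s=0$ and $p=1+\theta^{-2}$. By hypercontractivity, every $f\in\mathcal P_D$ satisfies
\begin{equation}\label{eq-master}
\|T_{1/\theta}f\|_2\le\|f\|_p\le(2K)^C\sqrt{\Eb_\Pb[f^2]}\,.
\end{equation}
For any signed measure $\mu$, Cauchy-Schwarz in the basis $(h_{\mathbf a})$ gives $|\int f\,\mathrm d\mu|\le\|\mu\|_{\theta,D}\|T_{1/\theta}f\|_2$. Taking $\mu=\Pb'$ proves the first bound in \eqref{eq-adv-bounds}. Taking $\mu=\Pb'-\Pb$ proves the second, since $\Adv_{\le D}(\Pb'\|\Pb)^2-1$ is the supremum of $\Eb_{\Pb'}[f]^2/\Eb_\Pb[f^2]$ over $f\in\mathcal P_D$ with $\Eb_\Pb[f]=0$.

We turn to Item~(2), and write $I=\Eb_\Qb[(\ell')^2/\bar\ell\,]$. Hypercontractivity gives $\|\ell'\|_{1+\theta^2}\le K$. Since $\kappa=0$, we may use Proposition~\ref{prop-weight} with any fixed $r$. For $r=r(\theta)\ge1$ large enough, H\"older's inequality shows that $(\ell')^2/\bar\ell$ is bounded in $L^{1+c}(\Qb)$ for some $c>0$. So these functions are uniformly integrable and $I=O(1)$. For $f\in\mathcal P_D$,
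\[
\Eb_{\Pb'}[f]^2=\Eb_\Qb[\ell'f]^2\le I\cdot\Eb_\Qb[\bar\ell f^2]\le(1+C\Gamma^{-D})\,I\cdot\Eb_\Pb[f^2]\,.
\]
This proves the upper bound.

For the lower bound, set $\mathcal J(f)=\Eb_\Qb[2\ell'f-\ell f^2]$. For $f\in\mathcal P_d$ we have
\[
\mathcal J(f)=2\Eb_{\Pb'}[f]-\Eb_\Pb[f^2]\le\Adv_{\le d}(\Pb'\|\Pb)^2 .
\]
Fix a large number $a$; eventually $\tau_0<1/a$. Let $\ell'_a$ be $\ell'$ clipped to $[-a,a]$, and let $g=\ell'_a/\max\{\ell,1/a\}$. Everywhere we have $2\ell'g-\ell g^2\ge g(2\ell'-\ell'_a)\ge0$. On the event $\{\ell\ge1/a,\ |\ell'|\le a\}$, we have $2\ell'g-\ell g^2=(\ell')^2/\bar\ell$. This event has probability $1-O(1/a)$ by Markov's inequality. Uniform integrability therefore gives $\mathcal J(g)\ge I-\varepsilon(a)$, where $\varepsilon(a)\to0$ as $a\to\infty$, uniformly along the sequence.

It remains to replace $g$ by a polynomial. We have $|g|\le a^2$, and $g$ is an $O_a(1)$-Lipschitz function of $(\ell,\ell')$. The bounds on $\|T_\theta\ell\|_2$ and $\|T_\theta\ell'\|_2$ imply $\Eb_\Qb[|\nabla\ell|^2+|\nabla\ell'|^2]=O(1)$. Hence
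\[
\|g-T_\rho g\|_4^4\le4a^4\|g-T_\rho g\|_2^2\le4a^4(1-\rho)\,\Eb_\Qb|\nabla g|^2=O_a(1-\rho)\,.
\]
Apply Lemma~\ref{lem-L4} to $g$ with $u=d^{-1/2}$, so that $\rho\to1$. We obtain $f\in\mathcal P_d$ with $\|f-g\|_4=o(1)$. Since $\|\ell\|_2,\|\ell'\|_2\le K$, it follows that $\mathcal J(f)=\mathcal J(g)+o(1)$. Letting $a\to\infty$ completes the proof.
\end{proof}

\section{Detection in random graphs}\label{sec-graph}

\subsection{Latent graph models}

\begin{thm}\label{thm-graph}
For every $\theta>1$ there are $b_0,C_0,C>0$ such that the following holds. Let $\Pb$ be a latent graph model and let $0<v\le1$. Suppose that almost surely, for all $e$,
\begin{equation}\label{eq-variance}
p_e(1-p_e)\ge v\,q(1-q)\quad\text{and}\quad(p_e-q)^2\le b_0\,v\,q(1-q)\,.
\end{equation}
Put $\theta_v=\theta/\sqrt v$. If $\|\Pb\|_{\theta_v,m}\le K$ and $m\ge C_0(D\log(2KN))^{5/2}$, then
\begin{equation}\label{eq-master-graph}
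\|T_{1/\theta_v}f\|_2\le(2K)^C\sqrt{\Eb_\Pb[f^2]}\qquad\text{for all }f\in\mathcal P_D\,.
\end{equation}
Consequently \eqref{eq-adv-bounds} holds for every law $\Pb'$ on $\{0,1\}^N$, with $\theta_v$ in place of $\theta$.
\end{thm}

This implies Item~(2) of Theorem~\ref{thm-informal}. Indeed, take $\theta=\sqrt{1+\delta}$ and $v=1-\epsilon_0$. If the contrast is at most $\epsilon_0$ and $\epsilon_0=\epsilon_0(\delta)$ is small, then \eqref{eq-variance} holds and $\theta_v\le1+\delta$.

\begin{proof}
Let $p=1+\theta^{-2}$. Choose $s=s(\theta)>0$ so small that
\[
\theta s<1\,,\qquad\arcsin(\theta s)\le\theta^2s\,,\qquad p<2(1-s)\,,
\]
and set $b_0=2s/\pi$. Let $Y\in\{0,1\}^N$ be the observation, and define
\[
W_e=\frac{Y_e-q}{\sqrt{vq(1-q)}}\,,\qquad x_e=\frac{p_e-q}{\sqrt{vq(1-q)}}\,.
\]
Given $x$, the $W_e$ are independent with mean $x_e$ and variance at least $1$. Also $x_e^2\le2s/\pi$, and the forward bound reads
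\begin{equation}\label{eq-forward-x}
\sum_{S\subset[N],\,|S|\le m}\theta^{2|S|}\,\Eb[x^S]^2\le K^2,\qquad\text{where }x^S=\prod_{e\in S}x_e\,.
\end{equation}

We construct an auxiliary Gaussian model. Given $x$, draw the $X_e$ independently, with $X_e$ having density $1+x_e\sqrt{\pi/(2s)}\,\sgn(\cdot)$ with respect to $\mathcal N(0,s)$. This density is nonnegative, and it gives $X_e$ mean $x_e$ and second moment $s$. Let $\widetilde\Pb$ be the law of $\widetilde W=X+\sqrt{1-s}\,Z$. Given $x$, the $\widetilde W_e$ are independent with mean $x_e$ and variance $1-x_e^2\le1$.

For a multilinear polynomial $F$ and a vector $V$ with independent coordinates,
\[
\Eb[F(V)^2]=\sum_S\big(\partial_SF(\Eb V)\big)^2\prod_{e\in S}\operatorname{Var}(V_e)\,.
\]
Write $f(Y)=F(W)$ with $F$ multilinear of degree at most $D$. Applying the last identity conditionally on $x$, we get
\begin{equation}\label{eq-compare}
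\Eb_{\widetilde\Pb}[F^2]\le\Eb_\Pb[f^2]\,.
\end{equation}

Next we bound the forward advantage of $\widetilde\Pb$ over $\gamma=\mathcal N(0,I_N)$. Given $x$, the density of $\widetilde W_e$ with respect to $\mathcal N(0,1)$ is $1+x_e\psi$, where $\psi=\sqrt{\pi/(2s)}\,T_{\sqrt s}\sgn$. Thus
\[
\frac{\mathrm d\widetilde\Pb}{\mathrm d\gamma}(y)=\sum_S\Eb[x^S]\prod_{e\in S}\psi(y_e)\,.
\]
Since $\psi$ has mean zero, the term indexed by $S$ involves only Hermite polynomials whose multi-index has support exactly $S$. These have degree at least $|S|$. By Sheppard's formula, $\|T_{\sqrt\theta}\psi\|_{L^2(\gamma)}^2=\arcsin(\theta s)/s\le\theta^2$. So \eqref{eq-forward-x} gives $\|\widetilde\Pb\|_{\sqrt\theta,m}\le K$.

Theorem~\ref{thm-core} now applies to $\widetilde\Pb$ with parameters $\sqrt\theta,s,p$. The functions $v^{|S|/2}W^S$ are orthonormal under the Bernoulli null, so
\[
\|T_{1/\theta_v}f\|_{L^2(\Qb)}=\|T_{1/\theta}F\|_{L^2(\gamma)}\le\|F\|_{L^p(\gamma)}\le(2K)^C\sqrt{\Eb_{\widetilde\Pb}[F^2]}\,.
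\]
Together with \eqref{eq-compare}, this proves \eqref{eq-master-graph}. The advantage bounds follow from it exactly as they followed from \eqref{eq-master}.
\end{proof}

\begin{cor}\label{cor-sbm}
Fix $\lambda>0$, integers $k,k'\ge2$, and $\epsilon,\epsilon'\in[0,1)$ with $\lambda\max\{\epsilon,\epsilon'\}^2<1-\epsilon$. Let $\Pb=\mathcal S(n,\frac\lambda n;k,\epsilon)$ and $\Pb'=\mathcal S(n,\frac\lambda n;k',\epsilon')$. Then $\Adv_{\le D}(\Pb'\|\Pb)=O(1)$ for $D\le n^{2/5}/(\log n)^2$.
\end{cor}

The case $\epsilon'=0$ is the reverse advantage. There the hypothesis holds for every $k$ when $\epsilon^2\lambda<1-\delta$ and $\lambda\ge\delta^{-2}$. The corollary does not cover the strip $1-\epsilon\le\epsilon^2\lambda<1$.

\begin{proof}
Take $v=1-\epsilon$ and choose $\theta>1$ with $\theta_v^2\lambda\max\{\epsilon,\epsilon'\}^2<1$. Then \eqref{eq-variance} holds for large $n$. By Theorem~\ref{thm-graph}, it suffices to bound $\|\Pb\|_{\theta_v,m}$ and $\|\Pb'\|_{\theta_v,m}$ for $m=\lfloor n/(\log n)^2\rfloor$. This is a known computation \cite{BBK+21}, which we recall for $\Pb$; the case of $\Pb'$ is identical.

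Write $\omega(a,b)=\langle u_a,u_b\rangle$, where $u_1,\dots,u_k\in\Rb^{k-1}$ are the vertices of a regular simplex. For independent labelings $\sigma,\sigma'$, let
\[
R=\frac1{2n}\sum_{i,j\in[n]}\omega(\sigma_i,\sigma_j)\omega(\sigma'_i,\sigma'_j)=\frac1{2n}\Big|\sum_iu_{\sigma_i}\otimes u_{\sigma'_i}\Big|^2 .
\]
Fix $\theta_v^2\epsilon^2\lambda<\beta<\beta'<1$. For large $n$,
\[
\|\Pb\|_{\theta_v,m}^2\le\sum_{|S|\le m}\Big(\frac\beta n\Big)^{|S|}\Eb\Big[\prod_{ij\in S}\omega(\sigma_i,\sigma_j)\Big]^2\le\Eb\sum_{j\le m}\frac{(\beta R)^j}{j!}\,,
\]
because every additional monomial on the right has nonnegative expectation. The vectors $u_{\sigma_i}\otimes u_{\sigma_i'}$ are i.i.d., bounded, centered and isotropic, in a fixed dimension. Bernstein's inequality on a finite net of directions gives $\Pr(R>t)\le Ce^{-\beta't}$ for $0\le t\le cn$. Also $R\le k^2n$. The right side above is therefore at most $O(1)+C(m+1)(k^2n)^me^{-\beta'cn}=O(1)$.
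\end{proof}

\subsection{Failure of mutuality}

Let $\mathcal G(n,q;\rho)$ be the correlated \ER model. It consists of two $\mathcal G(n,q)$ graphs $A,B$ whose edge indicators, once aligned by a hidden uniform permutation, form independent pairs with correlation $\rho$. The null is a pair of independent $\mathcal G(n,q)$ graphs. For $q=n^{-1+o(1)}$ and every fixed $\rho<\sqrt\alpha\approx0.58$, Ding, Du and Li \cite{DDL25} show that the forward advantage is bounded for a diverging range of degrees, after conditioning the planted law on an event of probability $1-o(1)$. The reverse advantage behaves differently.

\begin{proposition}\label{prop-ER}
Fix $\rho\in[\frac12,1)$ and suppose that $n^2q(1-q)\to\infty$. Let $\Pb=\mathcal G(n,q;\rho)$ and let $\Qb$ be the independent pair. Then $\Adv_{\le D}(\Qb\|\Pb)\to\infty$ whenever $D\to\infty$. This remains true if either law, or both, is conditioned on an event of probability $1-o(1)$.
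\end{proposition}

\begin{proof}
Let $W=(|E(A)|-|E(B)|)/\sqrt{n(n-1)q(1-q)(1-\rho)}$. Under either law, the numerator is a sum of $\binom n2$ i.i.d.\ centered variables bounded by $1$, with diverging total variance. Hence $W$ converges, with all its moments, to $\mathcal N(0,1)$ under $\Pb$ and to $\mathcal N(0,\frac1{1-\rho})$ under $\Qb$. By Cauchy-Schwarz, the conditioning does not change the limiting moments.

Let $c_j$ be the mean of the normalized Hermite polynomial $h_{2j}$ under $\mathcal N(0,\frac1{1-\rho})$. For fixed $d$, testing with $f=\sum_{j\le d}c_jh_{2j}(W)$ gives
\[
\liminf_{n\to\infty}\Adv_{\le D}(\Qb\|\Pb)^2\ge\sum_{j\le d}c_j^2=\sum_{j\le d}\binom{2j}j4^{-j}\Big(\frac\rho{1-\rho}\Big)^{2j}.
\]
Since $\binom{2j}j4^{-j}\sim(\pi j)^{-1/2}$, this series diverges for $\rho\ge\frac12$.
\end{proof}

The two limiting Gaussians are mutually absolutely continuous, so this divergence does not supply a one-sided test. It shows that bounding the two advantages cannot establish mutual algorithmic contiguity all the way to Otter's threshold. The same series shows that the restriction $s<\frac12$ in Theorem~\ref{thm-core} is sharp. For $\frac12\le s<1$, the law $\Pb=\mathcal N(0,1-s)$ has $\sup_m\|\Pb\|_{\theta,m}<\infty$ whenever $\theta^2s<1$, yet its reverse advantage is unbounded.

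Finally, in Item~(2) of Theorem~\ref{thm-informal} it is not enough for the contrast to be bounded away from $1$, however large a fixed weight we allow in the forward bound.

\begin{proposition}
For every $\theta>1$ there are $\epsilon<1$ and a sequence of latent graph models, with $q\to0$ and contrast $\epsilon$, such that $\sup_m\|\Pb\|_{\theta,m}^2\le2$ and $\Adv_{\le N}(\Qb\|\Pb)\to\infty$.
\end{proposition}

\begin{proof}
Let $n$ be large and $J=\lceil e^{2\theta^2n}\rceil$. Index the $N=2^J$ coordinates by $z\in\{\pm1\}^J$. Put $q=n/N$ and $p_z=q(1+\epsilon z_I)$, where $I$ is uniform in $[J]$. With $I'$ an independent copy of $I$, the inequality $1+t\le e^t$ gives
\[
\sup_m\|\Pb\|_{\theta,m}^2=\Eb\prod_z\Big(1+\frac{\theta^2\epsilon^2q}{1-q}z_Iz_{I'}\Big)\le1+J^{-1}e^{2\theta^2n}\le2\,.
\]
Let $a=\lceil24\theta^2\rceil$. Let $\mathcal B$ be the event that exactly $an$ coordinates equal one and that, for every $i\in[J]$, at least a quarter of them have $z_i=-1$. Under $\Qb$, the first requirement has probability at least $(N/an)^{an}q^{an}(1-q)^N\ge a^{-an}e^{-2n}$. Given the first, the second fails with probability at most $Je^{-an/8}\le\frac12$, by Hoeffding's inequality for sampling without replacement. On $\mathcal B$, the likelihood ratio satisfies
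\[
L(Y)=\frac1J\sum_{i=1}^J\ \prod_z\Big(1-\frac{\epsilon qz_i}{1-q}\Big)\prod_{z:Y_z=1}\frac{1+\epsilon z_i}{1-\epsilon qz_i/(1-q)}\le4^{an}(1-\epsilon)^{an/4},
\]
since the first product is at most $1$ and each denominator in the second is at least $\frac12$. Choose $\epsilon=1-(12a)^{-4}$. Every function on $\{0,1\}^N$ lies in $\mathcal P_N$, so
\[
\Adv_{\le N}(\Qb\|\Pb)^2=\Eb_\Qb[1/L]\ge\tfrac12e^{-2n}3^{an}\to\infty\,.\qedhere
\]
\end{proof}

\appendix

\section{Preliminary results in Gaussian space}\label{sec-prelim}

In both appendices $\Qb=\mathcal N(0,I_N)$. The following facts are classical; see \cite{Jan97,OD14}.

\begin{lemma}
\begin{enumerate}
\item[(1)] (Hypercontractivity.) If $1<p\le p'<\infty$ and $0\le\rho\le\sqrt{(p-1)/(p'-1)}$, then $\|T_\rho f\|_{p'}\le\|f\|_p$.
\item[(2)] (Mehler's formula.) For $0\le t<1$, $\sum_{\mathbf a}t^{|\mathbf a|}h_{\mathbf a}(z)^2=(1-t^2)^{-N/2}e^{t|z|^2/(1+t)}$.
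\item[(3)] (Sheppard's formula.) For $N=1$ and $0\le\rho\le1$, $\|T_\rho\sgn\|_2^2=\frac2\pi\arcsin(\rho^2)$.
\item[(4)] Polynomials are dense in $L^p(\Qb)$ for $1\le p<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem-transport}
Let $A,B\subset\Rb^N$ be Borel sets of positive measure. There is a coupling $(V_0,V_1)$ of $\Qb(\cdot\mid A)$ and $\Qb(\cdot\mid B)$ such that:
\begin{enumerate}
\item[(1)] $(\Eb|V_1-V_0|^2)^{1/2}\le\sqrt{2\log(1/\Qb(A))}+\sqrt{2\log(1/\Qb(B))}$;
\item[(2)] for every $t\in[0,1]$, the law of $(1-t)V_0+tV_1$ has density at most $\max\{1/\Qb(A),1/\Qb(B)\}$ with respect to $\Qb$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the optimal coupling for the quadratic cost. Item~(1) follows from the triangle inequality for $W_2$ and Talagrand's inequality $W_2(\mu,\Qb)^2\le2\operatorname{KL}(\mu\|\Qb)$ \cite{Tal96}. For Item~(2), recall that when the reference measure is log-concave, the densities along a $W_2$-geodesic satisfy $\|\varrho_t\|_\infty\le\max\{\|\varrho_0\|_\infty,\|\varrho_1\|_\infty\}$ \cite[Chapter~19]{Vil09}. This is the limit $p\to\infty$ of the displacement convexity of $\int\varrho^p\,\mathrm d\Qb$.
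\end{proof}

\section{Supplementary proofs}\label{sec-supp}

\subsection{Proof of Lemma~\ref{lem-approx}}\label{sec-proof-approx}

We first approximate a noisy function in $L^4$, without regard to positivity.

\begin{lemma}\label{lem-L4}
Let $0<u\le\frac12$, $\rho=e^{-8u^{2/3}}$ and $d\ge0$. For every real symmetric matrix-valued $G$ with $\|G\|_4<\infty$, there is a real symmetric matrix-valued polynomial $R$ of degree at most $d$ such that
\[
\|T_\rho G-R\|_4\le2u^{-1}e^{-ud}\|G\|_4\,.
\]
\end{lemma}

\begin{proof}
By density and the contractivity of $T_\rho$, it suffices to prove the bound without the factor $2$ when $G$ is a polynomial.

We claim that $\|T_{e^{-w}}G\|_4\le\|G\|_4$ for all $w$ in the sector $\Sigma=\{w\in\mathbb C:\operatorname{Re}w\ge|w|/2\}$. Let $G_t=T_{e^{-tw}}G$. Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm dt}\|G_t\|_4^4=-4\sum_i\Eb_\Qb\operatorname{Re}\Big(w\tr\big(\partial_i(G_t^*G_tG_t^*)\,\partial_iG_t\big)\Big)\,.
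\]
With $E=\partial_iG_t$, the trace equals $S+\tr(G_t^*EG_t^*E)$, where $S=\|G_t^*E\|_{\rm F}^2+\|EG_t^*\|_{\rm F}^2$. The second term equals both $\tr((G_t^*E)^2)$ and $\tr((EG_t^*)^2)$, so its modulus is at most $S/2$. The real part above is therefore at least $S(\operatorname{Re}w-|w|/2)\ge0$, which proves the claim.

Consider the function
\[
\phi(\zeta)=\zeta\exp\big(1-\zeta-7(1-\zeta)^{2/3}\big)\,.
\]
It is holomorphic in the unit disc and continuous on its closure. It has real Taylor coefficients and $\phi(0)=0$. For $\zeta=e^{i\vartheta}$ with $|\vartheta|\le\pi$, we have $\phi(\zeta)=e^{-w}$, where
\[
w=7(1-\zeta)^{2/3}+(\zeta-1-i\vartheta)\,.
\]
The first summand has argument $\pm(\pi-|\vartheta|)/3$ and modulus at least $7|\vartheta|/\pi$. Its distance from the complement of $\Sigma$ is thus at least $(7|\vartheta|/\pi)\sin(|\vartheta|/3)\ge7\vartheta^2/(4\pi)\ge\vartheta^2/2$. The second summand has modulus at most $\vartheta^2/2$. Hence $w\in\Sigma$, and $\|T_{\phi(\zeta)}G\|_4\le\|G\|_4$ on the unit circle.

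Expand $T_{\phi(\zeta)}G=\sum_{j\ge0}\zeta^jR_j$. Each $R_j$ is real symmetric, and it has degree at most $j$ because $\phi(0)=0$. Cauchy's formula gives $\|R_j\|_4\le\|G\|_4$. Therefore
\[
\Big\|T_{\phi(1-u)}G-\sum_{j\le d}(1-u)^jR_j\Big\|_4\le u^{-1}e^{-ud}\|G\|_4\,.
\]
Finally, $\rho\le\phi(1-u)\le1$, since $-u^2\le u+\log(1-u)\le0$ for $u\le\frac12$. Applying $T_{\rho/\phi(1-u)}$, which is a contraction and does not increase degrees, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-approx}]
For bounded $m$ we can take $F=0$, so assume that $m$ is large in terms of $\rho_0$. Put $J=\lceil m^{2/5}\rceil$ and $T=T_{\rho_0^{1/J}}$. Define recursively
\[
H_0=H\,,\qquad G_j=H_j^{1/2}\,,\qquad H_{j+1}=TH_j-(TG_j)^2 .
\]
To see that this is well defined, fix $y$, and let $G',G''$ be the values of $G_j$ at two independent points drawn from the Markov kernel of $T$ at $y$. Then $H_{j+1}(y)=\frac12\Eb(G'-G'')^2\succeq0$. Since $-G''\preceq G'-G''\preceq G'$, monotonicity of eigenvalues gives $\tr(G'-G'')^4\le\tr(G')^4+\tr(G'')^4$. By Jensen's inequality,
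\[
\|H_{j+1}(y)\|_{\rm F}^2\le\tfrac14\Eb\tr(G'-G'')^4\le\tfrac12\,T\big(\|H_j\|_{\rm F}^2\big)(y)\,.
\]
Integrating, we get $\|G_j\|_4^2=\|H_j\|_2\le2^{-j/2}\|H\|_2$. The recursion also gives
\[
T_{\rho_0}H=H_J+\sum_{j<J}T^{J-1-j}\big((TG_j)^2\big)\,.
\]

Apply Lemma~\ref{lem-L4} with $u=(\log(1/\rho_0)/(8J))^{3/2}$ and $d=\lfloor m/2\rfloor$. Then $ud\ge cm^{2/5}$. We obtain real symmetric polynomials $R_j$ of degree at most $d$ with $\|TG_j-R_j\|_4\le\varepsilon\|G_j\|_4$, where $\varepsilon=e^{-c'm^{2/5}}\le1$. H\"older's inequality for Schatten norms gives
\[
\|(TG_j)^2-R_j^2\|_2\le\|TG_j-R_j\|_4\big(\|TG_j\|_4+\|R_j\|_4\big)\le3\varepsilon\|H_j\|_2\,.
\]
Set $F=T_{\rho/\rho_0}\sum_{j<J}T^{J-1-j}(R_j^2)$. Noise preserves positivity and does not increase degrees, so $F\succeq0$ and $F$ has degree at most $m$. Summing the errors gives $\|T_\rho H-F\|_2\le(2^{-J/2}+11\varepsilon)\|H\|_2$.
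\end{proof}

\subsection{Proof of Lemma~\ref{lem-crude}}\label{sec-proof-crude}

We have $\Eb|X|^2\le\Eb_\Pb|y|^2=\langle\ell,|y|^2\rangle\le2KN$. So $|X|^2\le4KN$ with probability at least $\frac12$. Fix $x$ with $|x|^2\le4KN$ and let $g(z)=f(x+\sqrt{1-s}\,z)$. By Cauchy-Schwarz and Mehler's formula with $t=1/\Gamma$,
\[
g(z)^2\le\|g\|_2^2\sum_{|\mathbf a|\le D}h_{\mathbf a}(z)^2\le C\Gamma^De^{|z|^2/\Gamma}\|g\|_2^2\,.
\]
Substitute $z=(y-x)/\sqrt{1-s}$, so that $|z|^2\le4|y|^2+16KN$. This gives $f(y)^2\le C\Gamma^De^{4|y|^2/\Gamma}\|g\|_2^2$. Since $\Eb_\Qb[e^{8|y|^2/\Gamma}]=(1-16/\Gamma)^{-N/2}\le C$, we obtain
\[
\|f\|_4^2\le C\Gamma^D\,\Eb\big[f(x+\sqrt{1-s}\,Z)^2\big]\,.
\]
Averaging over these values of $x$ under the law of $X$ proves the lemma. \qed

\end{document}
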